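\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\nF{\nabla F}
\def\nf{\nabla f}
\def\hw{\hat{w}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Linear Speedup Needs Linear Memory\\ When Workers Have Different Data and Unknown Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When workers hold different data and run at different speeds, asynchronous stochastic gradient descent is biased towards the fast workers. Existing corrections rely on a long queue of tasks or on a record for every worker. In this paper, we show that such bookkeeping cannot be avoided, and determine how much speedup a given amount of it can buy. We consider smooth, $\mu$-strongly convex stochastic problems with gradient variance $\sigma^2$ and heterogeneity $\zeta^2$. In each of $T$ ticks, each of $P$ workers independently reports a fresh sample, with an unknown probability within $25\%$ of $q$. The whole system carries at most $S$ bits from one tick to the next. If $T$ exceeds an explicit burn-in time and $S$ is enough to store a few parameter vectors, the minimax mean squared error is, up to universal constants,
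\[
\frac{1}{\mu^2}\left(\frac{\sigma^2}{qPT}+\min\left\{\zeta^2,\frac{\sigma^2}{qST}\right\}\right).
\]
Thus, below the error floor of the uncorrected method, the best possible speedup is of order $\min\{S,P\}$. The lower bound holds for arbitrary algorithms, already on one-dimensional quadratics. It is matched by either accepting all reports or using a task scheduler with a compressed queue.
\end{abstract}

\section{Introduction}

Large learning problems are commonly solved by running stochastic gradient descent (SGD) on a server and $P$ workers, each with its own data. The goal is a \emph{linear speedup}: the time to reach a given accuracy should fall by a factor of $P$. Since workers are seldom equally fast or equally available, many systems let them report asynchronously \citep{dean,ho}. A worker that reports more often then has more influence, and the iterates approach the minimizer of the wrong objective.

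\citet{zzk} obtain the right weights with a scheduler. It assigns each task to a randomly drawn worker, and only lets tasks run inside a window of length $\tau$. They point out that no more than $\tau$ workers can then be served at once, so that the window has to grow with $P$. Later methods dispense with the scheduler, but keep a gradient, a counter or a weight for each worker \citep{mifa,tr,fedau,ringleader}. Either way, the bookkeeping grows linearly with the number of workers. This is most apparent in federated learning, where the workers are very numerous and are usually assumed to keep no state.

Is this a feature of the known designs, or of the problem? There are reasons to hope for something cheaper. The bias is only one vector, the speeds may never change, and a long run leaves ample time to estimate a correction by sampling or sketching. Existing lower bounds on the time complexity \citep{tr,tyurin} place no limit on memory, and so do not rule this out.

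In this paper, we show that the cap observed by \citet{zzk} has a counterpart for every algorithm, with the window length replaced by the number of bits of memory. We study smooth and strongly convex stochastic problems in which the workers report fresh samples at independent random times, at rates known only up to a constant factor. The entire system, workers included, has $S$ bits of persistent state. Our results are as follows.
\begin{enumerate}
\item In the worst case, every algorithm either stays at the error floor of uncorrected SGD, or has speedup $O(\min\{S,P\})$ (Theorem~\ref{thm:lower}). This holds however long it runs. It may see the raw samples and the identities of the senders, and may use unlimited computation.
\item The tradeoff is attained up to a constant factor, after a burn-in time and provided that $S$ can hold a few parameter vectors (Theorem~\ref{thm:upper}). The scheduler that we use bounds the total age of the waiting tasks instead of their maximum age. It needs $O(1)$ bits per unit of speedup.
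\end{enumerate}
The main step of the lower bound shows that, for a suitable family of problems, the Fisher information in the state grows by only $O(S)$ in the time that all $P$ workers take to report once. The result concerns noisy gradients. It does not cover workers that return exact local gradients.

We begin with the setting and earlier work. The algorithm and its analysis come next. We then prove the lower bound, and close with the questions that remain.

\section{Related Work}

We study the problem
\begin{equation}\label{eq:F}
\min_{w\in\R^d}F(w)\equiv\frac1P\sum_{p=1}^PF_p(w),\qquad F_p(w)=\E_{z\sim\mathcal D_p}f(w;z),
\end{equation}
where $\mathcal D_p$ is the data distribution of worker $p$. A sample $z$ may stand for a mini-batch.

\begin{assumption}\label{as:F}
$F$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|w^*\|\le R$. We write $\kappa=L/\mu$.
\end{assumption}

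\begin{assumption}\label{as:noise}
For all $\|w\|\le R$, all $p$ and $z\sim\mathcal D_p$, we have $\E\nf(w;z)=\nF_p(w)$, $\|\nf(w;z)\|\le G$, and
\[
\E\|\nf(w;z)-\nF_p(w)\|^2\le\sigma^2,\qquad \frac1P\sum_{p=1}^P\|\nF_p(w)-\nF(w)\|^2\le\zeta^2,
\]
where $\sigma>0$ and $\zeta\ge0$.
\end{assumption}

\begin{assumption}\label{as:speed}
Time consists of ticks $t=1,\dots,T$. In each tick, worker $p$ is active with probability $\lambda_p\in[(1-h)q,(1+h)q]$, where $0<q\le\frac12$ and $0\le h\le\frac14$. An active worker produces a report $(p,z)$ with $z\sim\mathcal D_p$. All activities and samples are independent.
\end{assumption}

A worker thus reports about $qT$ times, and a small $q$ approximates independent Poisson clocks. The \emph{speeds} $\lambda_p$ and distributions $\mathcal D_p$ are unknown. The loss $f$ and all other constants above are known.

\begin{definition}\label{def:alg}
An \emph{$S$-bit algorithm} has a state $M_t\in\{0,1\}^S$, with $S\ge1$ and $M_0$ fixed. The state $M_t$ is an arbitrary function of $t$, $M_{t-1}$, the set of reports in tick $t$, and a read-only random string that is independent of the problem and the reports. The output $\hw$ is a function of $M_T$ and this string.
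\end{definition}

Workspace within a tick is free. Everything that survives a tick counts towards $S$, wherever it is kept. This includes task queues, as well as any timestamps or parameter copies held by workers. A single worker solving its own problem has mean squared error of order $\sigma^2/(\mu^2qT)$. We call the ratio of this quantity to an algorithm's worst-case error its \emph{speedup}. Throughout, $c$ and $C$ are positive universal constants.

\subsection{Correcting for Unequal Speeds}

Plain asynchronous SGD converges only to a neighborhood of the solution, whose size depends on $\zeta$ \citep{mishchenko}. One remedy is to assign tasks at random and let them queue \citep{zzk,koloskova}. Keeping a constant fraction of the workers busy then needs $\Omega(P)$ outstanding tasks. A second remedy is to store or accumulate gradients separately for each worker, as in MIFA \citep{mifa}, Malenia SGD \citep{tr} and Ringleader ASGD \citep{ringleader}. A third is to rescale the workers' updates \citep{fedau,rescaled}. Closest to our setting is FedAU \citep{fedau}, which also treats independent participation with unknown probabilities, and reduces the storage to a few numbers per worker.

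\subsection{Lower Bounds under Information Constraints}

\citet{arjevani} study finite sums when the index of the sampled function is not available. Memory lower bounds for convex optimization \citep{marsden,menart} concern nonsmooth functions in high dimension. \citet{rz} and \citet{dinur} prove time--space tradeoffs for Boolean functions whose input bits are revealed at uniformly random positions, and \citet{dgkr} do so for uniformity testing. These results do not address estimation under unknown sampling rates.

Our proof borrows two ideas. The first is to bound the Fisher information of a short message and then apply the van Trees inequality \citep{gill,barnes}. The second comes from \citet{hadar}, who show that two parties exchanging $S$ bits can estimate a correlation only to mean squared error of order $1/S$. Lemma~\ref{lem:block} is a two-message statement of this kind, which we prove directly. What is new is a decomposition of the score that reduces a run of any length to such two-party problems and a remainder, with no logarithmic loss.

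\section{Proposed Algorithm}

The algorithm runs in stages of predetermined length, and the parameter is fixed within a stage. Let
\[
\Lambda=\log_2\big(2d\kappa PT(1+G/\sigma)\big),\qquad \eta=\frac1{20L},\qquad\gamma=\frac{\eta\mu}4=\frac1{80\kappa},\qquad K=\lceil160\kappa\Lambda\rceil .
\]

\subsection{Update using Growing Mini-Batches}

Given a budget $N$, stage $k=1,\dots,K$ forms an estimate $g_k$ of $\nF(w_{k-1})$ with nominal batch size
\[
n_k=\left\lceil\tfrac12\gamma N(1-\gamma)^{(K-k)/2}\right\rceil .
\]
Since $\sum_{j\ge0}(1-\gamma)^{j/2}\le2/\gamma$, we have $\sum_kn_k\le N+K$. Starting from $w_0=0$, the iterate $w_k$ is the projection of $w_{k-1}-\eta g_k$ onto the ball of radius $R$.

Coordinates are rounded towards zero, to multiples of $R2^{-3\Lambda}$ for iterates and of $G2^{-2\Lambda}$ for reported gradients. The rounding errors have norms at most $R2^{-2\Lambda}$ and $G2^{-\Lambda}\le\sigma/(PT)$, respectively. An iterate and a sum of at most $PT$ gradients occupy $O(d\Lambda)$ bits.

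\subsection{Distributed Implementation}

Consider a stage with parameter $w$ and batch size $n$. An active worker sends its index and $\nf(w;z)$, and keeps nothing. The server operates in one of two modes, chosen before the run.

\subsubsection{Unscheduled Mode}

The stage lasts $\ell=\lceil n/(qP)\rceil$ ticks. The server adds up all the gradients that it receives, and divides by $qP\ell$. The budget is $N=qPT/2$.

\subsubsection{Scheduled Mode}

Let $s=\min\{P,\lfloor S/8\rfloor\}$, $\Lambda'=\lceil3\Lambda\rceil$ and $N=sqT/8$. The stage has $n$ \emph{tasks}, assigned to workers $p_1,\dots,p_n$. We use one of two lists.
\begin{itemize}
\item In the \emph{random list}, the $p_j$ are independent and uniform, and are read from a fresh part of the random string.
\item In the \emph{cyclic list}, $n$ is first rounded up to a multiple of $P$, and the list repeats $1,\dots,P$.
\end{itemize}
Ticks are grouped into \emph{epochs} of length $\lceil3/q\rceil\le4/q$. A worker is silent for a whole epoch with probability at most $e^{-9/4}<1/8$. Each epoch opens $s$ new tasks, and a report closes all open tasks of its sender.

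The \emph{age} of a task is the number of complete epochs since it was opened. A task is \emph{leading} if it is the first open task of its worker. All tasks opened later for that worker are still open, so only the set of leading tasks has to be stored. Algorithm~\ref{alg:stage} gives the procedure.

\begin{algorithm}[ht]
\caption{One stage in the scheduled mode.}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $\mathit{sum}=0$;
\FOR{epoch $i=1,\dots,\lceil n/s\rceil+\Lambda'$}
\IF{the total age of the leading tasks exceeds $s+\Lambda'$}
\STATE idle until the stage ends, and return $g=0$;
\ENDIF
\STATE open the next $s$ tasks on the list (or as many as remain);
\FOR{each report $(p,z)$ in this epoch}
\STATE add $\nf(w;z)$ to $\mathit{sum}$ once for each open task of $p$, and close these tasks;
\ENDFOR
\ENDFOR
\STATE return $g=\mathit{sum}/n$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

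The random task list is that of \citet{zzk}. The difference lies in how the queue is limited. Finishing $s$ tasks before opening more would take about $\log s$ epochs, because of the unluckiest worker. Storing the name of each waiting worker would cost $\log P$ bits per task. Bounding the total age avoids both logarithms: a few tasks can be old, and the queue still has only $2^{O(s+\Lambda)}$ configurations.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:F}--\ref{as:speed} hold, $S\ge Cd\Lambda$ and $qT\ge C\kappa\Lambda^2$.
\begin{enumerate}
\item[(a)] If $\zeta\le\sigma$, use the unscheduled mode when $h^2\zeta^2\le\sigma^2/(qST)$, and the scheduled mode with the random list otherwise. Then
\[
\E\|w_K-w^*\|^2\le\frac C{\mu^2}\left(\frac{\sigma^2}{qPT}+\min\left\{h^2\zeta^2,\frac{\sigma^2}{qST}\right\}\right).
\]
\item[(b)] For any $\zeta$, if also $qT\ge C\kappa\Lambda P/S$, the scheduled mode with the cyclic list satisfies
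\[
\E\|w_K-w^*\|^2\le\frac{C\sigma^2}{\mu^2qT\min\{S,P\}} .
\]
\end{enumerate}
In each case, the method is an $S$-bit algorithm and ends within $T$ ticks.
\end{theorem}

We first record a standard estimate for SGD with a perturbed gradient.

\begin{lemma}\label{lem:sgd}
Suppose that, conditionally on the earlier stages, $g_k=a\nF(w_{k-1})+\xi+r$ with a constant $a\in[\frac12,\frac32]$, where
\[
\E\xi=0,\qquad\E\|\xi\|^2\le\frac{4\sigma^2+2\|\nF(w_{k-1})\|^2}{n_k},\qquad\E\|r\|^2\le\delta^2 .
\]
Then $\E\|w_K-w^*\|^2\le C\mu^{-2}\big(\delta^2+\sigma^2/N+\sigma^2/(PT)\big)$.
\end{lemma}

\begin{proof}
Write $x=w_{k-1}-w^*$ and $\nF=\nF(w_{k-1})$. Conditionally on the earlier stages,
\[
\E\|x-\eta g_k\|^2\le\|x\|^2-\eta\la\nF,x\ra+2\eta\delta\|x\|+\eta^2\big(9\|\nF\|^2+8\sigma^2/n_k+2\delta^2\big).
\]
We use $\|\nF\|^2\le L\la\nF,x\ra$, $\la\nF,x\ra\ge\mu\|x\|^2$ and $2\delta\|x\|\le\mu\|x\|^2/4+4\delta^2/\mu$. Projection does not increase the distance to $w^*$, and rounding adds at most $4R^22^{-2\Lambda}$ to its square. Hence,
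\[
\E\|w_k-w^*\|^2\le(1-\gamma)\|x\|^2+5\eta\delta^2/\mu+8\eta^2\sigma^2/n_k+4R^22^{-2\Lambda}.
\]
We have $\sum_k(1-\gamma)^{K-k}/n_k\le4/(\gamma^2N)$ and $(1-\gamma)^K\le2^{-2\Lambda}$. Unrolling gives
\[
\E\|w_K-w^*\|^2\le\frac{20\delta^2}{\mu^2}+\frac{512\sigma^2}{\mu^2N}+321\kappa R^22^{-2\Lambda}.
\]
Some point of the ball is at distance at least $R$ from $w^*$, so $\mu R\le G$ by strong convexity. Thus, $\kappa R^22^{-2\Lambda}\le\sigma^2/(\mu^2PT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Unscheduled mode.} The run takes at most $(N+K)/(qP)+K\le T$ ticks and $O(d\Lambda)$ bits. Before rounding, the estimate has mean
\[
a\nF(w)+\frac1P\sum_p\Big(\frac{\lambda_p}q-1\Big)\big(\nF_p(w)-\nF(w)\big),\qquad a=\frac1P\sum_p\frac{\lambda_p}q\in\Big[\frac34,\frac54\Big].
\]
The second term has norm at most $h\zeta$. By independence, the variance is at most $\frac54(\sigma^2+\zeta^2+\|\nF(w)\|^2)/n$. The number of reports divided by $qP\ell$ has second moment at most $3$, which bounds the effect of rounding. As $\zeta\le\sigma$, Lemma~\ref{lem:sgd} applies with $\delta^2=2h^2\zeta^2+6\sigma^2/(PT)^2$, and gives the claim.

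\emph{Scheduled mode: time.} The number of epochs is at most $N/s+K(2+\Lambda')$, plus $KP/s$ for the cyclic list. By the conditions on $qT$, the total is at most $qT/4$. The run therefore fits in $T$ ticks, and each stage has $n\le PT$.

\emph{Memory.} The total age of the leading tasks does not increase within an epoch, and at most $s$ tasks have any given age. Hence, the number of sets of tasks with total age at most $s+\Lambda'$ is bounded by
\[
2^{s+\Lambda'}\prod_{i\ge0}(1+2^{-i})^s\le2^{s+\Lambda'}(2e)^s\le2^{4s+\Lambda'}.
\]
Storing the index of the set takes at most $S/2+\Lambda'$ bits. Everything else takes $O(d\Lambda)$ bits.

\emph{Variance.} Let $g^\circ$ be the result of an ideal stage that never aborts, does not round, and continues until all tasks are closed. Given the list and the activities, $g^\circ$ has mean $\frac1n\sum_j\nF_{p_j}(w)$. Its conditional variance is at most $\sigma^2/n^2$ times the number of ordered pairs of tasks, equal or not, that are closed by the same report.

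Two tasks of one worker that are opened $i$ epochs apart share a report with probability at most $8^{-i}$. For the random list, the expected number of pairs is thus at most $n(1+\frac sP\cdot\frac97)\le3n$. The conditional mean has expectation $\nF(w)$ and variance at most $\zeta^2/n\le\sigma^2/n$. For the cyclic list, a worker receives at most one task per epoch, so the expected number of pairs is at most $9n/7$. The conditional mean equals $\nF(w)$. In both cases, $\xi=g^\circ-\nF(w)$ has mean zero and $\E\|\xi\|^2\le4\sigma^2/n$.

\emph{Failure.} Fix the list and the start of an epoch in the ideal stage. A task of age $i$ is leading with probability at most $8^{-i}$. Each worker has at most one leading task, and workers are independent. Therefore,
\[
\E\,2^{\text{total age}}\le\prod_p\Big(1+\sum_{j:\,p_j=p,\ \mathrm{age}(j)\ge1}4^{-\mathrm{age}(j)}\Big)\le e^{s/3}\le2^s .
\]
By Markov's inequality, the actual stage aborts or leaves a task open with probability at most $T2^{-\Lambda'}+n8^{-\Lambda'}\le2^{-2\Lambda}$. On this event, $\|g-g^\circ\|\le2G$. Otherwise, $\|g-g^\circ\|\le G2^{-\Lambda}$. Lemma~\ref{lem:sgd} now applies with $a=1$, $r=g-g^\circ$ and $\delta^2=5\sigma^2/(PT)^2$. Since $N=sqT/8$ and $s\ge\min\{S,P\}/16$, the remaining claims follow.
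\end{proof}

\section{Lower Bound}

When $S$ is much smaller than $P$, the scheduled mode discards almost all reports. The following theorem, which is our main result, shows that for fixed $h>0$ no algorithm can do substantially better.

\begin{theorem}\label{thm:lower}
Let $qT\ge1$, $R\ge\sigma/\mu$ and $G\ge\mu R+\sigma$, and put $\bar\zeta=\min\{\zeta,\sigma\}$. For every $d\ge1$ and every $S$-bit algorithm, there are a quadratic problem and speeds satisfying Assumptions~\ref{as:F}--\ref{as:speed} such that
\[
\E\|\hw-w^*\|^2\ge\frac c{\mu^2}\left(\frac{\sigma^2}{qPT}+\min\left\{h^2\bar\zeta^2,\ \frac{h^2\sigma^2+\bar\zeta^2}{qST}\right\}\right).
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this determines the minimax error.

\begin{corollary}\label{cor:minimax}
Let $h=\frac14$, $R\ge\sigma/\mu$, $G\ge\mu R+\sigma$, $S\ge Cd\Lambda$ and $qT\ge C\kappa\Lambda^2$. If $\zeta>\sigma$, assume also that $qT\ge C\kappa\Lambda P/S$. The minimax mean squared error of $S$-bit algorithms under Assumptions~\ref{as:F}--\ref{as:speed} is
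\[
\Theta\left(\frac1{\mu^2}\left(\frac{\sigma^2}{qPT}+\min\left\{\zeta^2,\frac{\sigma^2}{qST}\right\}\right)\right).
\]
In particular, when $qST\zeta^2\ge\sigma^2$, the best speedup is $\Theta(\min\{S,P\})$.
\end{corollary}

Both kinds of heterogeneity are needed. If $h=0$ or $\zeta=0$, Theorem~\ref{thm:upper}(a) gives a linear speedup with $O(d\Lambda)$ bits. However, either of them can be small. For instance, with $\zeta=\sigma$ and any $h>0$, Theorem~\ref{thm:lower} limits the speedup to $O(S)$ once $qST\ge1/h^2$, with a constant that does not depend on $h$.

The bound imposes no loss when $S\ge P$, as is the case if the model is large or each worker keeps a timestamp. It still constrains any method whose guarantee holds in all dimensions. If such a method stores a constant number of vectors, at $O(\Lambda)$ bits per coordinate, and $B$ further bits, then $S=B+O(\Lambda)$ when $d=1$. A linear speedup in the regime of Corollary~\ref{cor:minimax} then requires $B\ge cP-O(\Lambda)$.

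\subsection{A Family with Two Types of Workers}

We bound Bayes risks under priors that do not depend on the algorithm. We may therefore fix the random string, and take the algorithm to be deterministic. Let
\[
f(w;z)=\frac\mu2\|w\|^2-\sigma zw^{(1)},\qquad z\in\{-1,1\},
\]
where $w^{(1)}$ is the first coordinate of $w$. The first coordinate of $w^*$ is $\sigma\bar z/\mu$, where $\bar z$ is the average of the means of $\mathcal D_1,\dots,\mathcal D_P$. The conditions involving $L,\mu,R,G$ and $\sigma$ hold for all choices of the $\mathcal D_p$. It remains to show that $\bar z$ is hard to estimate.

Give the workers independent uniform \emph{types} $U_p\in\{-1,1\}$, and let $U=(U_1,\dots,U_P)$. Let $X_{p,t}$ be the sample that worker $p$ reports in tick $t$, or $0$ if it is silent. For $|\alpha|\le h$ and $|\beta|\le\beta_0\equiv\bar\zeta/(4\sigma)$, define the law of $X_{p,t}$ given $U_p=u$ by
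\begin{equation}\label{eq:family}
W_u(\pm1)=\frac q2\big(1+u(\alpha\pm\beta)\big),\qquad W_u(0)=1-q(1+u\alpha).
\end{equation}
A worker of type $u$ has speed $q(1+u\alpha)$. Its data have mean $u\beta/(1+u\alpha)$, which is at most $\zeta/(3\sigma)$ in absolute value. Hence, all the assumptions hold for every $U$. With $\bar U=\frac1P\sum_pU_p$,
\begin{equation}\label{eq:target}
\bar z=\frac{\beta(\bar U-\alpha)}{1-\alpha^2}.
\end{equation}
The solution depends on the product $\alpha\beta$. On the other hand, $(W_1+W_{-1})/2$ depends on neither $\alpha$ nor $\beta$. A single tick thus says nothing about them, and information can only come from linking different ticks through the state.

Let $\theta$ be either $\alpha$ or $\beta$, with the other held fixed. Then $\partial_\theta W_u(x)=u\,v(x)$, where
\[
\big(v(1),v(-1),v(0)\big)=\begin{cases}(q/2,\ q/2,\ -q)&\text{if }\theta=\alpha,\\ (q/2,\ -q/2,\ 0)&\text{if }\theta=\beta.\end{cases}
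\]
In both cases, $\sum_xv(x)=0$. The score of all the reports is
\[
Z=\sum_{p,t}\phi_{U_p}(X_{p,t}),\qquad\phi_u(x)=\frac{u\,v(x)}{W_u(x)},
\]
and the score of the final state is $\partial_\theta\log\Pr_\theta(M_T\mid U)=\E_\theta[Z\mid U,M_T]$. For a random variable $Y$, write $\|Y\|_2^2=\E Y^2$. Although $\|Z\|_2^2$ is of order $qPT$, the state retains much less.

\begin{proposition}\label{prop:fisher}
For all $|\alpha|,|\beta|\le\frac14$ and $qT\ge1$, we have $\big\|\E[Z\mid U,M_T]\big\|_2^2\le2^{15}qST$.
\end{proposition}

The next three subsections prove this. We use the following standard fact twice.

\begin{lemma}\label{lem:level}
Let $V$ be a vector with independent, zero-mean entries bounded in absolute value by $16$. If a random variable $M$ takes at most $2^S$ values, then $\E\big\|\E[V\mid M]\big\|^2\le512S$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be an event of positive probability, and $b=\E[V\mid\mathcal E]$. By Jensen's inequality and Hoeffding's lemma,
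\[
e^{\|b\|^2/256}\le\E\big[e^{\la b,V\ra/256}\mid\mathcal E\big]\le e^{\|b\|^2/512}/\Pr(\mathcal E).
\]
Thus, $\|b\|^2\le512\ln(1/\Pr(\mathcal E))$. Now average over the values of $M$, whose entropy is at most $S\ln2$.
\end{proof}

\subsection{Splitting the Score}

Divide the ticks into consecutive \emph{blocks} of length $\lfloor1/q\rfloor$, of which the last may be shorter. There are at most $2qT+1\le3qT$ blocks. We cannot simply grant the algorithm unlimited memory inside a block, because many workers report twice in it, and these repetitions reveal $\theta$. We therefore split the score into a part that is invisible within a block, and a part that accounts for the repetitions.

For $x=(x_1,\dots,x_j)\in\{0,\pm1\}^j$ with $j\le1/q$, let $W_u^j(x)=\prod_iW_u(x_i)$, and define
\[
\nu_j(x)=\sum_{i=1}^jv(x_i)\prod_{i'\ne i}\one[x_{i'}=0],\qquad
A_j=\frac{u\,\nu_j(x)}{W_u^j(x)},\qquad
D_j=\frac{\one[x=0]}{W_u^j(x)}-1,
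\]
with $A_0=D_0=0$. The signed measure $\nu_j$ has total mass zero and does not depend on $u$. Both $A_j$ and $D_j$ have mean zero under $W_u^j$.

From (\ref{eq:family}) and $q\le\frac12$, we have $W_u(\pm1)\ge q/4$ and $W_u(0)\ge\frac38$. Moreover, $W_u(0)^j\ge(1-5q/4)^{1/q}\ge\frac9{64}>\frac18$. The value $|\nu_j(x)|$ is at most $1$ if $x=0$, equals $q/2$ if $x$ has exactly one nonzero entry, and vanishes otherwise. Consequently,
\begin{equation}\label{eq:bounded}
|\nu_j(x)|\le16\min_uW_u^j(x),\qquad|A_j|\le16,\qquad|D_j|\le16 .
\end{equation}
Let $\chi_u(x)=\one[x=0]/W_u(0)-1$. Under $W_u$,
\begin{equation}\label{eq:innov}
\E\phi_u=\E\chi_u=0,\qquad\E\phi_u^2\le2q+\tfrac83q^2\le4q,\qquad\E\chi_u^2=\frac{1-W_u(0)}{W_u(0)}\le4q .
\end{equation}

Separating the term $i=j$ in $\nu_j$ gives $A_j=A_{j-1}(1+\chi_u(x_j))+(1+D_{j-1})\phi_u(x_j)$, that is,
\begin{equation}\label{eq:telescope}
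\phi_u(x_j)=(A_j-A_{j-1})-\big(A_{j-1}\chi_u(x_j)+D_{j-1}\phi_u(x_j)\big).
\end{equation}
Let $A_{p,t}$ and $D_{p,t}$ be the values of $A$ and $D$ for worker $p$, computed from the ticks of the current block strictly before $t$. Let $Y_k$ be the sum, over all workers, of the value of $A$ at the end of block $k$. Summing (\ref{eq:telescope}) over workers and ticks, we obtain $Z=Z'-Z''$, where
\begin{equation}\label{eq:split}
Z'=\sum_kY_k,\qquad Z''=\sum_{t=1}^T\sum_{p=1}^P\big(A_{p,t}\,\chi_{U_p}(X_{p,t})+D_{p,t}\,\phi_{U_p}(X_{p,t})\big).
\end{equation}

\subsection{Information within Blocks}

\begin{lemma}\label{lem:within}
$\big\|\E[Z''\mid U,M_T]\big\|_2^2\le2^{13}qST$.
\end{lemma}

\begin{proof}
Let $Z''_t$ be the part of $Z''$ up to tick $t$. Put $J_t=\|\E[Z''_t\mid U,M_t]\|_2^2$ and $X_t=(X_{p,t})_p$. Given $U$, the vector $X_t$ is independent of the past. Hence,
\[
\E[Z''_t\mid U,M_{t-1},X_t]=\E[Z''_{t-1}\mid U,M_{t-1}]+\sum_p\big(\bar A_p\,\chi_{U_p}(X_{p,t})+\bar D_p\,\phi_{U_p}(X_{p,t})\big),
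\]
where $\bar A_p=\E[A_{p,t}\mid U,M_{t-1}]$ and $\bar D_p=\E[D_{p,t}\mid U,M_{t-1}]$. Given $(U,M_{t-1})$, the terms of the sum are independent and have mean zero. As $M_t$ is a function of $(M_{t-1},X_t)$, Jensen's inequality and (\ref{eq:innov}) give
\[
J_t\le J_{t-1}+8q\,\E\sum_p(\bar A_p^2+\bar D_p^2).
\]
Conditionally on $U$, each of the vectors $(A_{p,t})_p$ and $(D_{p,t})_p$ satisfies the conditions of Lemma~\ref{lem:level}. Thus, $J_t\le J_{t-1}+2^{13}qS$, and $J_0=0$.
\end{proof}

\subsection{Information across Blocks}

\begin{lemma}\label{lem:block}
Let $M$ and $M'$ be the states before and after block $k$. Then $\big\|\E[Y_k\mid U,M,M']\big\|_2^2\le2^{11}S$.
\end{lemma}

\begin{proof}
Let $j$ be the length of the block, and $X^p\in\{0,\pm1\}^j$ be the reports of worker $p$ in it. Write $\min_uW_u^j=\varepsilon Q$, where $Q$ is a probability distribution and $0<\varepsilon\le1$. Put $\psi=\nu_j/(\varepsilon Q)$. Then $\E_Q\psi=0$, and $|\psi|\le16$ by (\ref{eq:bounded}).

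The block can be generated as follows. Each worker joins a set $H$ independently with probability $\varepsilon$, independently of $U$ and the past. For $p\in H$, draw $X^p$ from $Q$. For $p\notin H$, draw it from $(W^j_{U_p}-\varepsilon Q)/(1-\varepsilon)$. Given $U$ and all the reports so far, $p$ belongs to $H$ with probability $\varepsilon Q(X^p)/W^j_{U_p}(X^p)$. It follows that $Y_k$ is the conditional expectation, given these variables, of
\[
\tilde Y=\sum_{p\in H}U_p\,\psi(X^p).
\]
Let $\Omega=(H,(X^p)_{p\notin H})$. By Jensen's inequality, it suffices to bound $\|\E[\tilde Y\mid U,M,\Omega,M']\|_2^2$.

Given $(U,M,\Omega)$, the variables $(X^p)_{p\in H}$ are independent with law $Q$. The state $M'$ is a function of them that is determined by $(M,\Omega)$. Hence, the vector
\[
b=\E\big[(\psi(X^p))_{p\in H}\mid U,M,\Omega,M'\big]
\]
is a function of $(M,\Omega,M')$ alone, and its conditional second moment $\Gamma_{M,\Omega}=\E[bb^\top\mid U,M,\Omega]$ is a function of $(M,\Omega)$ alone. The same recipe defines $\Gamma_{m,\Omega}$ for every starting state $m\in\{0,1\}^S$. With $U_H=(U_p)_{p\in H}$, we obtain
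\begin{equation}\label{eq:max}
\big\|\E[\tilde Y\mid U,M,\Omega,M']\big\|_2^2=\E\la U_H,b\ra^2=\E\big[U_H^\top\Gamma_{M,\Omega}U_H\big]\le\E\max_m\,U_H^\top\Gamma_{m,\Omega}U_H .
\end{equation}

Fix $m$ and $\Omega$, and write $\Gamma=\Gamma_{m,\Omega}$. Conditioning reduces the covariance, so $0\preceq\Gamma\preceq256I$. Lemma~\ref{lem:level} gives $\tr\Gamma\le512S$. Given $\Omega$, the entries of $U_H$ are independent uniform signs. For a standard Gaussian vector $\omega$,
\[
\E\,e^{U_H^\top\Gamma U_H/1024}=\E\,e^{\la\Gamma^{1/2}\omega,\,U_H\ra/\sqrt{512}}\le\E\,e^{\omega^\top\Gamma\omega/1024}=\det(I-\Gamma/512)^{-1/2}\le e^{\tr\Gamma/512}\le e^S .
\]
Here, we used $-\frac12\ln(1-y)\le y$ for $y\in[0,\frac12]$. Summing over the $2^S$ values of $m$ and applying Jensen's inequality, the right side of (\ref{eq:max}) is at most $1024\ln(2^Se^S)\le2^{11}S$.
\end{proof}

The maximum over $m$ in (\ref{eq:max}) is the reason that a long run does not help. The bound holds whatever the state has learned about the types.

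\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Let $Z'_k=Y_1+\dots+Y_k$, and let $M,M'$ be as in Lemma~\ref{lem:block}. Given $U$, block $k$ is independent of the past, so
\[
\E[Z'_k\mid U,M,M']=\E[Z'_{k-1}\mid U,M]+\E[Y_k\mid U,M,M'].
\]
The two terms are orthogonal, since $\E[Y_k\mid U,M]=0$. By Jensen's inequality and Lemma~\ref{lem:block},
\[
\|\E[Z'_k\mid U,M']\|_2^2\le\|\E[Z'_{k-1}\mid U,M]\|_2^2+2^{11}S .
\]
Summing over at most $3qT$ blocks gives $\|\E[Z'\mid U,M_T]\|_2^2\le2^{13}qST$. The claim follows from $Z=Z'-Z''$, Lemma~\ref{lem:within} and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the van Trees argument, with $U$ as a nuisance variable. Draw $\theta$, independently of $U$, from the density $\varpi(\theta)=\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$. This density vanishes at the endpoints, and has Fisher information $\pi^2/\rho^2$. Let $\hat z=\mu\hw^{(1)}/\sigma$, so that $\|\hw-w^*\|^2\ge(\sigma/\mu)^2(\hat z-\bar z)^2$. All probabilities of states are polynomials in $\theta$, and integration by parts gives
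\[
\E\Big[(\hat z-\bar z)\Big(\frac{\varpi'(\theta)}{\varpi(\theta)}+\E_\theta[Z\mid U,M_T]\Big)\Big]=\E\,\partial_\theta\bar z .
\]
The two scores are orthogonal. If $J$ bounds the second moment of the latter, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:vt}
\E(\hat z-\bar z)^2\ge\frac{(\E\,\partial_\theta\bar z)^2}{J+\pi^2/\rho^2}.
\end{equation}
We apply (\ref{eq:vt}) to three priors. The first two are needed only when $h>0$ and $\zeta>0$. They use (\ref{eq:target}), $\E\bar U=0$, and $J=2^{15}qST$ from Proposition~\ref{prop:fisher}.
\begin{enumerate}
\item Fix $\alpha=h$, and let $\theta=\beta$ and $\rho=\beta_0$. Then $|\E\,\partial_\theta\bar z|=h/(1-h^2)\ge h$. The risk is at least $c\min\{h^2\beta_0^2,\ h^2/(qST)\}$.
\item Fix $\beta=\beta_0$, and let $\theta=\alpha$ and $\rho=h$. Then $|\E\,\partial_\theta\bar z|=\beta_0\,\E\frac{1+\alpha^2}{(1-\alpha^2)^2}\ge\beta_0$. The risk is at least $c\min\{h^2\beta_0^2,\ \beta_0^2/(qST)\}$.
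\item In place of (\ref{eq:family}), give all workers speed $q$ and data with the same mean $\theta$, and let $\rho=\frac12$. Then $\bar z=\theta$, and all the reports together have Fisher information $qPT/(1-\theta^2)\le\frac43qPT$. As $qPT\ge1$, the same argument gives a risk of at least $c/(qPT)$.
\end{enumerate}
The worst-case risk is at least the average of these three bounds. Multiplying by $\sigma^2/\mu^2$ and substituting $\beta_0=\bar\zeta/(4\sigma)$ completes the proof. \qed

\section{Conclusion}

Asynchronous methods for heterogeneous data keep track of their workers through task queues, gradient tables or counters. We showed that, when workers report noisy gradients at independent random times with unknown rates, some record of this kind is necessary. Under the conditions of Corollary~\ref{cor:minimax}, an algorithm with $S$ bits that goes below the error floor of uncorrected SGD has speedup at most of order $\min\{S,P\}$. A task scheduler with a compressed queue attains this.

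Two cases are left open. Our bounds do not match when $h$ and $\zeta/\sigma$ are both small. In addition, the lower bound relies on fresh noise in every report, and gives nothing for workers that compute their local gradients exactly.

\end{document}
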